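# Expectiles and finite combinations of Wang risk measures: lower bounds and optimal rates for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many indicators of tail risk are functions of finitely many extreme Wang distortion risk measures of a loss and of its powers. El Methni and Stupfler, who built this framework, knew of no such expression for extreme expectiles. We prove that none exists, whatever the combining function, and we determine how close one can come. Consider the distributions whose quantile function is within relative distance $\varepsilon\le1/2$ of a Pareto quantile function with known tail index in $(0,1)$. The least worst-case relative error with which $d\ge2$ risk measures, chosen in advance, determine the expectile has exact order $\varepsilon^2/d$ for Values-at-Risk and Tail Values-at-Risk, $\varepsilon^2/d^{3/2}$ for arbitrary Wang risk measures of the loss, and $\varepsilon^2/d^2$ when continuous increasing transforms of the loss are allowed. These orders are uniform in the expectile level $\tau\in[2/3,1)$. Powers attain the last order, and they give an error $O(d^{-2})$ over all nonnegative losses with finite positive mean. We also give bounds for an unknown tail index, and for coherent or sequentially chosen combinations of Wang risk measures of the loss itself.

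**AMS Subject Classifications:** 62G32, 91G70, 41A46.

**Keywords:** distortion risk measure, expectile, extreme-value statistics, heavy-tailed distribution, optimal recovery.

## 1 Introduction

An insurer or a bank rarely reports the whole distribution of its losses. It reports a short list of indicators, such as a few high quantiles and tail averages, and anyone who needs another indicator must deduce it from that list. It is therefore natural to ask what such a list determines, especially when the losses are heavy-tailed.

A rich supply of lists comes from the distortion risk measures (DRMs) of Wang (1996). El Methni and Stupfler (2017) defined extreme versions of these and estimated any finite number of them jointly, for the loss and for its powers. A smooth function of finitely many such quantities then inherits an estimator and a limit theorem. In this way their framework reaches the Conditional Tail Variance, the Stop-loss Premium and the GlueVaR, among others. At the end of their Section 2, they single out one risk measure for which they knew no expression of this kind: the extreme expectile.

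The exception matters. Expectiles (Newey and Powell, 1987) of level at least $1/2$ are the only law-invariant risk measures that are both coherent and elicitable (Ziegel, 2016), and their extremes have since been studied in detail (Daouia *et al.*, 2018, 2020). For a tail index $\gamma<1$, the ratio of the expectile to the quantile of the same level tends to $(1/\gamma-1)^{-\gamma}$ (Bellini *et al.*, 2014). Two extreme quantiles thus determine an extreme expectile to first order. An expectile is also a maximum of a continuum of Wang DRMs, which yields bounds by single DRMs, see Delbaen (2013), Bellini *et al.* (2014) and Tadese and Drapeau (2020).

The impossibility results known to us concern one DRM at a time. Kou and Peng (2016) and Wang and Ziegel (2015) show that elicitable DRMs reduce essentially to quantiles and the mean; see Chew and Epstein (1989) for related work in decision theory. Such results say nothing about nonlinear functions of several DRMs, and the fact that expectiles are not comonotone additive does not help either. The reverse problem, which is to express DRMs through several elicitable quantities, is studied by Fissler and Ziegel (2016), Frongillo and Kash (2021) and Fissler *et al.* (2024).

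In this paper we allow any finite number of DRMs and any combining function. We first compute the exact number of terms needed to represent the root of a continuous, monotone and unbounded estimating equation. For expectiles other than the mean, it is infinite. We then find the best approximation error with $d$ terms near a Pareto distribution with finite mean, uniformly over levels in $[2/3,1)$. Its order is $d^{-1}$, $d^{-3/2}$ or $d^{-2}$, according to the terms allowed. Each of the two freedoms offered by El Methni and Stupfler, arbitrary distortions and powers of the loss, therefore gains a factor $d^{1/2}$, and no other continuous increasing transform gains more.

Section 2 defines the combinations under study. Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Wang risk measures and their combinations

Let $X$ be a nonnegative random variable with quantile function $q$. Put $Q(u)=q(1-u)$ for $0<u<1$, and $Q(1)=Q(1-)$. A distortion function is a nondecreasing, right-continuous $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a continuous nondecreasing $h:[0,\infty)\to[0,\infty)$, let

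$$R_g(h(X))=\int_{(0,1]}h(Q(u))\,dg(u)\in[0,\infty].\tag{1}$$

This agrees with Wang's definition when $Q$ is continuous, as it is in all our lower bounds. Examples are the Value-at-Risk $\mathrm{VaR}(\beta)=Q(1-\beta)$ and the Tail Value-at-Risk $\mathrm{TVaR}(\beta)=(1-\beta)^{-1}\int_0^{1-\beta}Q$, for $0\le\beta<1$.

The extreme DRM $R_{g,\beta}$ of El Methni and Stupfler (2017) is (1) with the distortion $u\mapsto g(\min(1,u/(1-\beta)))$. Their plug-in estimator is its value at the empirical distribution.

A *$d$-term formula* is a functional

$$T(X)=\Psi\big(R_{g_1}(h_1(X)),\dots,R_{g_d}(h_d(X))\big),$$

where $\Psi$ is any positive function. We distinguish three nested types:

- type I: each term is a VaR or a TVaR of $X$, the mean included;
- type II: the $g_j$ are arbitrary and $h_j(x)=x$;
- type III: the $g_j$ and the $h_j$ are arbitrary.

Every combination of $d$ quantities $R_{g_j,\beta_j}(X^{a_j})$ is of type III, whatever the levels $\beta_j$.

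When $0<\mathbb E X<\infty$, the expectile $\xi_\tau(X)$ is the root $t$ of

$$\tau\,\mathbb E(X-t)_+=(1-\tau)\,\mathbb E(t-X)_+ .$$

The *error* of $T$ on a class $\mathcal F$ is $\sup_{X\in\mathcal F}|\log(T(X)/\xi_\tau(X))|$. Its infimum over the $d$-term formulas of each type is denoted by $\mathcal E^{\rm I}_d(\mathcal F)$, $\mathcal E^{\rm II}_d(\mathcal F)$ and $\mathcal E^{\rm III}_d(\mathcal F)$. Both $\Psi$ and the terms may depend on $\tau$ and $\mathcal F$.

For a given list of terms, let $\Omega$ be the supremum of $\log(\xi_\tau(X)/\xi_\tau(Y))$ over pairs in $\mathcal F$ that share all the terms. Every $\Psi$ has error at least $\Omega/2$. Taking for $\Psi$ the supremum of the expectiles compatible with the terms gives error at most $\Omega$. We use both facts throughout.

For $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, let $\mathcal H(\gamma,\varepsilon)$ be the class of those $X$ for which $Q$ is continuous, $c_X=\lim_{u\downarrow0}u^\gamma Q(u)$ exists in $(0,\infty)$, and

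$$\left|\frac{Q(u)}{c_Xu^{-\gamma}}-1\right|\le\varepsilon,\qquad 0<u\le1 .$$

Its members are heavy-tailed with tail index $\gamma$.

## 3 Main results

### 3.1 Exact representation

For $\gamma>0$, let $\mathcal P_\gamma$ be the class of those $X$ for which $Q$ is positive, continuous, strictly decreasing, and equal to $u^{-\gamma}$ in some neighborhood of $0$.

**Theorem 1.** *For every $t>0$, let $\psi(t,\cdot)$ be continuous and nondecreasing on $[0,\infty)$, with $\psi(t,0)<0$, $\psi(t,x)\to\infty$ as $x\to\infty$, and $\int_0^1|\psi(t,u^{-\gamma})|\,du<\infty$. Assume that for each $X\in\mathcal P_\gamma$, the equation $\mathbb E\psi(t,X)=0$ has a unique root $T(X)$. Then $T$ coincides on $\mathcal P_\gamma$ with a $d$-term formula of type III if and only if*

$$\dim\operatorname{span}\{\psi(t,\cdot)-\psi(t,0):t>0\}\le d .$$

*In that case all the $g_j$ can be taken to be the identity.*

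Distortions therefore never shorten an exact formula for such a functional. The VaR escapes the theorem because its function $\psi$ is discontinuous and bounded.

The theorem applies to the $L^k$-quantiles, whose extremes are studied by Daouia *et al.* (2019). They correspond to $\psi(t,x)=\tau(x-t)_+^{k-1}-(1-\tau)(t-x)_+^{k-1}$.

**Corollary 1.** *Let $k>1$, $0<\gamma<1/(k-1)$ and $0<\tau<1$. The $L^k$-quantile of level $\tau$ coincides on $\mathcal P_\gamma$ with a formula having finitely many terms if and only if $\tau=1/2$ and $k$ is an even integer. In particular, for $\gamma<1$, the mean is the only expectile with such a formula.*

### 3.2 Optimal approximation near a Pareto distribution

Our main result makes Corollary 1 quantitative. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\gamma$.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $\mathcal H=\mathcal H(\gamma,\varepsilon)$. Uniformly in $\tau\in[2/3,1)$, $\varepsilon\in(0,1/2]$ and $d\ge2$,*

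$$\mathcal E^{\rm I}_d(\mathcal H)\asymp\frac{\varepsilon^2}{d},\qquad \mathcal E^{\rm II}_d(\mathcal H)\asymp\frac{\varepsilon^2}{d^{3/2}},\qquad \mathcal E^{\rm III}_d(\mathcal H)\asymp\frac{\varepsilon^2}{d^2}.$$

*The last order is attained with $h_j(x)=x^{a_j}$ and positive integers $a_j$.*

The distributions used in the lower bounds are exactly Pareto, except at levels $u$ comparable to $1-\tau$. For $\varepsilon$ a small multiple of $(1-\tau)^{|\rho|}$, they thus satisfy a bound $|u^\gamma Q(u)/c_X-1|\le Ku^{|\rho|}$ of the kind used by Hall and Welsh (1984). On such a class, every $d$-term formula has error at least $c(1-\tau)^{2|\rho|}d^{-2}$, where $c$ depends on $\gamma$, $\rho$ and $K$.

The lower bounds use the additivity of (1) over ranges of levels. Two quantile functions that a list cannot distinguish remain indistinguishable after a common change at other levels. Such a change can move the expectile to the place where their integrals differ most.

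Once this reduction is made, we borrow tools from approximation theory. The exponent $3/2$ is that of the Kolmogorov widths of the Sobolev class $W_1^2$ in the uniform norm (Gluskin, 1974; see Pinkus, 1985, also for the projection argument used below). The use of the Borsuk–Ulam theorem against nonlinear measurements follows DeVore *et al.* (1989).

### 3.3 Dispensing with knowledge of the tail index

The formulas of Theorem 2 depend on $\gamma$ and $\varepsilon$. The order $d^{-2}$ in fact requires no model. Call *trimmed moment* the average of an integer power of $Q$ over a compact subinterval of $(0,1]$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\tau\in[2/3,1)$ and $d\ge1$, some $d$-term formula made of VaRs, TVaRs and trimmed moments has error at most $Cd^{-2}$ on the class of all nonnegative $X$ with $0<\mathbb EX<\infty$.*

By Theorem 2 this order is optimal. Theorem 3 applies in particular to empirical distributions. Let $n$ be the sample size and $k_n=n(1-\tau_n)$. If $d_n/k_n^{1/4}\to\infty$, then $d_n$ plug-in estimators determine the sample expectile up to a relative error $o(k_n^{-1/2})$, on every positive sample. This is negligible at the rate of the central limit theorem of Daouia *et al.* (2018) for intermediate expectiles with $\gamma<1/2$.

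Conversely, on a fixed class $\mathcal H(\gamma,\varepsilon)$, an approximation error $o(k_n^{-1/2})$ is possible exactly when $d_n$ grows faster than $k_n^{1/2}$, $k_n^{1/3}$ or $k_n^{1/4}$, for types I, II and III respectively.

We next consider short lists and tails very close to Pareto, with unknown index. Fix $\Gamma=[\gamma_1,\gamma_2]$ with $0<\gamma_1<\gamma_2<1$, and put $\mathcal H(\Gamma,\varepsilon)=\bigcup_{\gamma\in\Gamma}\mathcal H(\gamma,\varepsilon)$.

**Theorem 4.** *There are $c,C>0$ and $\tau_0<1$, depending only on $\Gamma$, such that the following holds for $\mathcal H=\mathcal H(\Gamma,\varepsilon)$.*

1. *If $\tau_0\le\tau<1$ and $5\le d\le1/\varepsilon$, then*
$$c\,\varepsilon/d\le\mathcal E^{\rm II}_d(\mathcal H)\le\mathcal E^{\rm I}_d(\mathcal H)\le C\varepsilon/d .$$
2. *For every $d\ge5$,*
$$\limsup_{\varepsilon\to0,\ \tau\to1}\ \varepsilon^{-1}\mathcal E^{\rm III}_d(\mathcal H)\le C\exp(-cd^{1/3}).$$
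*This bound is achieved with the mean and terms $R_{g_j,\beta}(X^{a_j})$, where $g_j$ and $a_j$ depend only on $d$ and $\Gamma$, and $1-\beta$ is of order $1-\tau$.*

The regime $\sqrt{k_n}\,\varepsilon_n\to\lambda>0$ is the counterpart here of the bias condition of El Methni and Stupfler (2017). In this regime, the best $d$ DRMs of $X$ leave a normalized worst-case bias of exact order $\lambda/d$, and powers reduce it to at most $C\lambda\exp(-cd^{1/3})$. The reason is that $R_g(X^a)$ responds to a small relative change of $Q$ through the weight $u^{-a\gamma}dg(u)$. For large $a$, this weight can be made to concentrate near the tail probability of the expectile for all $\gamma\in\Gamma$ at once.

### 3.4 Coherent and sequential formulas

One may want the approximation to be coherent, as the expectile is. Following the representation of Kusuoka (2001), call a formula *coherent* on a class if it equals $\sup_{g\in\mathcal G}R_g(X)$ there, for some possibly infinite family $\mathcal G$ of concave distortion functions.

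**Theorem 5.** *Let $\gamma\in(0,1)$. Uniformly in $\tau\in[2/3,1)$, $\varepsilon\in(0,1/2]$ and $d\ge1$, the least error on $\mathcal H(\gamma,\varepsilon)$ of a coherent $d$-term formula of type II is $\asymp\varepsilon^2/d$.*

Coherence thus removes the whole advantage of type II over type I. A similar loss occurs for the shape-preserving widths of Konovalov and Leviatan (2003).

One may also choose the distortions one at a time. In a *sequential* formula of type II, each $g_j$ is an arbitrary function of $R_{g_1}(X),\dots,R_{g_{j-1}}(X)$.

**Theorem 6.** *Let $\gamma\in(0,1)$. There are $c,C>0$ and $\alpha\in(0,1)$, depending only on $\gamma$, such that for $\tau\in[2/3,1)$, $\varepsilon\in(0,1/2]$ and $d\ge1$, the least error on $\mathcal H(\gamma,\varepsilon)$ of a sequential $d$-term formula of type II lies between $c\varepsilon^2\alpha^{2d}$ and $C\varepsilon^22^{-d/2}$.*

No fixed number of such steps is exact, and the best worst-case convergence is geometric. This is an analogue of the theorem of Sikorski (1982) on root finding by linear measurements.

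## 4 Discussion

Finite combinations of extreme Wang DRMs do not contain the expectile. For nonnegative integrable losses and levels $\tau\ge2/3$, they approach it at the optimal rate $d^{-2}$. Powers of the loss, which El Methni and Stupfler included in order to cover conditional tail moments, are enough to reach this rate.

Our lower bounds concern the worst-case approximation of a population quantity. They do not exclude higher accuracy for a particular smooth distribution, and they place no limit on estimators that use the full sample. The formulas attaining the orders $d^{-3/2}$ and $d^{-2}$ are built to establish rates, and we have not studied their numerical stability. We do not know whether Theorem 4(2) is sharp, nor what becomes of Theorems 5 and 6 for formulas of type III.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma$, or on $\Gamma$ in the proof of Theorem 4. They are absolute in Theorem 3 and Lemma 3. From now on $n$ is an auxiliary integer, and $\mathrm{TV}$ denotes total variation.

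We use the Borsuk–Ulam theorem in the following form: a continuous map from the boundary of a centered ball or cube in $\mathbb R^{d+1}$ to $\mathbb R^d$ takes the same value at two opposite points.

For $\tau\in[2/3,1)$, put $p=(1-\tau)/(2\tau-1)\in(0,1]$. We identify $X$ with the function $f(s)=Q(ps)$, $0<s\le1/p$, write $\xi$ for its expectile, and set

$$m=p\int_0^{1/p}f,\qquad L(s)=\int_0^sf,\qquad \phi(s)=\frac{m+L(s)}{1+s},\qquad N(s)=(1+s)f(s)-L(s)-m .$$

These quantities are linear in $f$, and we add subscripts when needed. Here $m$ is the mean, $f(s)$ is a VaR and $L(s)/s$ is a TVaR. For integrable $w\ge0$, the integral $\int wf^a$ is a fixed multiple of a Wang DRM of $X^a$. We write $f_0(s)=s^{-\gamma}$, and $\sigma$ for the zero of $N_{f_0}$ given by Lemma 1(iii).

Finally, let $b_i(x)=\sin^2(\pi nx)$ on $[(i-1)/n,i/n]$ and $b_i=0$ elsewhere. For $\theta\in\mathbb R^n$, put $V_\theta=\sum_i\theta_ib_i$. This function and its derivative vanish at multiples of $1/n$, and

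$$\|V_\theta\|_\infty=\|\theta\|_\infty,\quad \|V'_\theta\|_\infty=\pi n\|\theta\|_\infty,\quad \|V''_\theta\|_\infty=2\pi^2n^2\|\theta\|_\infty,\quad \mathrm{TV}(V'_\theta)=4\pi n\|\theta\|_1.\tag{2}$$

### Proofs of the main results

**Proof of Theorem 1.** Suppose that the dimension is at most $d$. Choose a basis $(h_j)$ among the functions $\psi(t,\cdot)-\psi(t,0)$. The numbers $\mathbb Eh_j(X)$ determine $\mathbb E\psi(t,X)$ for all $t$, and hence $T(X)$.

Suppose now that the dimension exceeds $d$, and fix any $d$ terms. There are $t_1,\dots,t_{d+1}$ such that $1,\psi(t_1,\cdot),\dots,\psi(t_{d+1},\cdot)$ are linearly independent on $(0,\infty)$, hence on some $[x_0,x_1]\subset(0,\infty)$. Decrease $x_0$ so that $\psi(t_i,x_0)<0$ for all $i$.

Let $\varphi_i$ be $\psi(t_i,\cdot)$ minus its average over $[x_0,x_1]$. For $\theta$ on a small centered sphere in $\mathbb R^{d+1}$, let $Z_\theta$ have the positive density $(x_1-x_0)^{-1}+\sum_i\theta_i\varphi_i$ on $[x_0,x_1]$. The map $\theta\mapsto(\mathbb E\psi(t_i,Z_\theta))_i$ is affine, and its linear part is the Gram matrix of the $\varphi_i$. It is therefore injective.

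Take $u_0<1/2$ with $(2u_0)^{-\gamma}\ge x_1$. Call a function on $(0,u_0]$ admissible if it is continuous, strictly decreasing, equal to $u^{-\gamma}$ near $0$ and equal to $x_1$ at $u_0$. Define $X_\theta\in\mathcal P_\gamma$ through a function $Q_\theta$ made of three pieces:

- on $(0,u_0]$, a fixed admissible function $Q^*\le u^{-\gamma}$;
- on $[u_0,2u_0]$, the quantile function of $Z_\theta$ evaluated at $2-u/u_0$;
- on $[2u_0,1]$, the affine function going from $x_0$ to $x_0/2$.

For $u_0$ small enough and all $i$ and $\theta$,

$$\mathbb E\psi(t_i,X_\theta)\le\int_0^{2u_0}|\psi(t_i,u^{-\gamma})|\,du+(1-2u_0)\psi(t_i,x_0)<0 .$$

By dominated convergence, the $d$ integrals $\int_{[u_0,2u_0]}h_j(Q_\theta)\,dg_j$ are continuous in $\theta$. They thus agree at some pair $\theta,-\theta$. Choose $i$ with $\mathbb E\psi(t_i,Z_\theta)\ne\mathbb E\psi(t_i,Z_{-\theta})$.

Since $\psi(t_i,x)\to\infty$, replacing $Q^*$ by an admissible $Q^{**}$ that is large enough on $(0,u_0/2]$ makes $\mathbb E\psi(t_i,X_\theta)$ positive. By continuity, some convex combination of $Q^*$ and $Q^{**}$ makes it zero. Use this same first piece for both $X_\theta$ and $X_{-\theta}$. The two variables then share all $d$ terms, while $T(X_\theta)=t_i\ne T(X_{-\theta})$. ∎

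**Proof of Corollary 1.** The map $t\mapsto\mathbb E\psi(t,X)$ is continuous, strictly decreasing and changes sign, so Theorem 1 applies. If $\tau=1/2$ and $k$ is an even integer, the functions $\psi(t,\cdot)$ are polynomials of degree $k-1$. Otherwise $\psi(t,\cdot)$ is infinitely differentiable everywhere except at $t$. Functions with distinct singular points are linearly independent, so the dimension is infinite. ∎

**Proof of Theorem 2.** *Localization.* Rescale $X\in\mathcal H$ so that $(1-\varepsilon)f_0\le f\le(1+\varepsilon)f_0$, and put $r=(1+\varepsilon)/(1-\varepsilon)$. By Lemma 1, $\xi$ lies between $(1-\varepsilon)\sigma^{-\gamma}$ and $(1+\varepsilon)\sigma^{-\gamma}$, and any zero $s^*$ of $N$ satisfies $f(s^*)=\xi$. Hence $s^*$ belongs to

$$I=[s_-,s_+]=\big[\sigma r^{-1/\gamma},\ \min(\sigma r^{1/\gamma},1/p)\big].\tag{3}$$

Moreover $r^{-2}\xi\le f(s_+)\le\xi\le f(s_-)\le r^2\xi$. Thus, whatever the scale of $X$,

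$$|I|\le C\varepsilon,\qquad f(s_-)-f(s_+)\le C\varepsilon\xi.\tag{4}$$

*Upper bound, type I.* For $s\in I$ we have $\phi(s)\ge s_-f(s_-)/(1+s_+)\ge c\xi$. By Lemma 1(ii) and (4),

$$0\le\log(\xi/\phi(s))\le C\varepsilon|s-s^*|.\tag{5}$$

Let $s_1,\dots,s_n$ be the midpoints of $n$ equal subintervals of $I$. The formula

$$T=\max_{1\le j\le n}\phi(s_j)\tag{6}$$

has error at most $C\varepsilon^2/n$, and it uses the mean and $n$ TVaRs. Take $n=d-1$. This also proves the other two upper bounds for bounded $d$.

*Upper bound, type II.* Let $E$ be the space of Lemma 2. Take as terms $m$, $L(s_-)$, $f(s_-)$, $f(s_+)$, $\int_If$ and

$$\int_I\Big[K+w'\Big(\frac{s-s_-}{|I|}\Big)\Big]f(s)\,ds,$$

where $w$ runs through a basis of $E$ and the constant $K$ makes all the weights positive. There are at most $10n+5$ terms.

Let $X,Y\in\mathcal H$ share them, with $\xi_X\ge\xi_Y$, and put $v(x)=(f_X-f_Y)(s_-+|I|x)$. Then $v(0)=v(1)=0$, and $\mathrm{TV}(v)\le C\varepsilon\xi_Y$ by (4). For $w\in E$ we have $\int_0^1w\,dv=-\int_0^1w'v=0$. For each $t\in[0,1]$, Lemma 2 then gives $w\in E$ such that

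$$\int_0^tv=\int_0^1\big[(t-x)_+-w(x)\big]\,dv(x)\le C\varepsilon\xi_Yn^{-3/2}.$$

By Lemma 1(iv) and (4), $\xi_X/\xi_Y-1\le C\varepsilon^2n^{-3/2}$. Take $n$ to be a power of two of order $d$.

*Upper bound, type III.* Take $m$, $L(s_-)$, the values of $f$ at $n+1$ equally spaced points of $I$ including its endpoints, and $\int_If^a$ for $a=1,\dots,n$. If $X$ and $Y$ share these $2n+3$ terms and $\xi_X\ge\xi_Y$, then Lemma 1(iv), Lemma 3 and (4) give $\xi_X/\xi_Y-1\le C\varepsilon^2n^{-2}$.

*Reduction of the lower bounds.* We use the notation of Lemma 4. Fix $d$ terms, and call $y_+,y_-\in\mathcal D$ *matched* if $\int_0^1y_+=\int_0^1y_-$ and each integral

$$\int_{[p\sigma,\,p(\sigma+\delta)]}h_j\big(f_{y,0}(u/p)\big)\,dg_j(u)\tag{7}$$

has the same value for $y=y_+$ and $y=y_-$. In that case $f_{y_+,\lambda}$ and $f_{y_-,\lambda}$ share all the terms for every $\lambda$ supplied by Lemma 4, because they coincide at all other levels. Apply that lemma, exchanging $y_+$ and $y_-$ if necessary. Every formula based on these terms then has error at least

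$$c\,\varepsilon^2\Theta,\qquad\text{where }\ \Theta=\max_{0\le x\le1}\Big|\int_0^x(y_+-y_-)\Big| .$$

For types I and II, take $\theta\neq0$, scale it so that $\mathrm{TV}(V'_\theta)=1/2$, and set

$$y_\pm(x)=\frac{1-x}{2}+\mathrm{TV}(V'_\theta;[x,1])\pm V'_\theta(x).\tag{8}$$

These functions belong to $\mathcal D$ and have equal integrals. By (2), $\Theta=\|\theta\|_\infty/(4\pi n\|\theta\|_1)$.

*Lower bound, type I.* Let $n=d+1$. Each term is $f(s_j)$ or $L(s_j)/s_j$ for some $s_j$. One of the $n$ equal subintervals of $[\sigma,\sigma+\delta]$ has no $s_j$ in its interior. Take $\theta$ supported on the corresponding coordinate. The pair (8) is matched and $\Theta=1/(4\pi n)$.

*Lower bound, type II.* Let $n=2d$. Adding $V'_\theta$ to $y$ changes (7) by a linear form in $\theta$ that does not depend on $y$. The common kernel $\mathcal K$ of these $d$ forms has dimension at least $n/2$. The orthogonal projection $P$ onto $\mathcal K$ thus has a diagonal entry $P_{ii}\ge1/2$.

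The $i$th column $\theta$ of $P$ satisfies $\theta_i=P_{ii}$ and $\|\theta\|_1\le\sqrt n\,\|\theta\|_2=\sqrt{nP_{ii}}$. After scaling, (8) is matched and $\Theta\ge1/(4\pi n\sqrt{2n})$.

*Lower bound, type III.* Let $n=d+1$. For $\|\theta\|_\infty=1$, the function

$$y_\theta(x)=1-x+\frac{V'_\theta(x)}{4\pi^2n^2}$$

belongs to $\mathcal D$ by (2), and its integral is $1/2$. The $d$ integrals (7) are continuous in $\theta$. By the Borsuk–Ulam theorem, some pair $y_\theta,y_{-\theta}$ is matched. For this pair, $\Theta=1/(2\pi^2n^2)$. ∎

**Proof of Theorem 3.** Since $L$ is nondecreasing and $L(s)/s$ is nonincreasing, we have $m\le L(1)$ and $L(s)\le\max(1,s)L(1)$. Lemma 1(i) gives $L(1)/2\le\xi\le2L(1)$. The single term $L(1)$ therefore settles the case of bounded $d$.

Let $n\ge2$ and $k=\lceil2\log_2n\rceil$. For integers $-k\le j<k$ with $2^j<1/p$, put

$$I_j=[2^j,\min(2^{j+1},1/p)],\qquad n_j=\lceil n2^{-|j|/4}\rceil .$$

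Take as terms $m$ and $L(2^{-k})$. For each $j$, add the values of $f$ at $n_j+1$ equally spaced points of $I_j$ including its endpoints, and the integrals $\int_{I_j}f^a$ for $a=1,\dots,n_j$. There are at most $Cn$ terms, and they determine $L$ at the endpoints of every $I_j$.

Let $X$ and $Y$ share these terms, with $\xi_X\ge\xi_Y$, and let $s^*$ maximize $\phi_X$. If $s^*\le2^{-k}$, then

$$m+L(2^{-k})\ge m+L_X(s^*)\ge\xi_X .$$

If $s^*\ge2^k$, then

$$\frac{m+L(2^k)}{2^k}\ge\frac{m+L_X(s^*)}{s^*}\ge\xi_X .$$

In both cases Lemma 1(i) gives $\xi_Y\ge\xi_X/(1+2^{-k})\ge\xi_X/(1+n^{-2})$.

Otherwise $s^*$ lies in some $I_j=[s_-,s_+]$, where $|I_j|\le s_-=2^j$. From $s_-f(s_-)\le L(s_-)\le(1+s_-)\xi_Y$ we obtain

$$(f(s_-)-\xi_Y)_+\,(\xi_Y-f(s_+))_+\le\xi_Y^2/s_- .$$

Lemmas 1(iv) and 3 now yield

$$\frac{\xi_X}{\xi_Y}-1\le\frac{C\sqrt{s_-}}{(1+s_-)\,n_j^2}\le\frac{C2^{-|j|/2}}{n_j^2}\le\frac C{n^2}.$$

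Taking $n$ of order $d$ completes the proof. ∎

**Proof of Theorem 4.** Put $s_\gamma=1/\gamma-1$. Fix a compact interval $I=[s_-,s_+]\subset(0,\infty)$ containing the points $s_\gamma$ and the intervals (3) for all $\gamma\in\Gamma$, $p\le1$ and $\varepsilon\le1/2$. We take $\tau_0$ so large that $p<1/s_+$.

Both lists below contain $m$, $L(s_-)$, $f(s_-)$ and $f(s_+)$. Let $X,Y\in\mathcal H$ share the list, with $\xi_X\ge\xi_Y$. The terms are homogeneous, so we may rescale both variables and assume $|f_X/f_0-1|\le\varepsilon$, where $\gamma$ is the tail index of $X$.

The function $\log(f_X/f_Y)$ is within $C\varepsilon$ of an affine function of $\log s$, and it vanishes at both ends of $I$. Hence $v=f_X-f_Y$ satisfies $|v|\le C\varepsilon$ on $I$. Also $\xi_Y\ge f(s_+)\ge c$. If $s^*$ is a zero of $N_X$, Lemma 1(iv) gives

$$\frac{\xi_X}{\xi_Y}-1\le C\int_{s_-}^{s^*}v.\tag{9}$$

*Part 1, upper bound.* Use $m$, $f(s_-)$, $f(s_+)$ and the values of $L$ at $d-3$ equally spaced points of $I$ including its endpoints. The function $s\mapsto\int_{s_-}^sv$ vanishes at these points, so (9) is at most $C\varepsilon/d$.

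*Part 1, lower bound.* Let $I_0$ be the middle third of $[s_{\gamma_2},s_{\gamma_1}]$. For $p$ small and $s\in I_0$, the function $\gamma\mapsto1-\gamma-\gamma s-(ps)^\gamma$ changes sign on $\Gamma$. By Lemma 1(iii), every point of $I_0$ is then equal to $\sigma$ for some $\gamma\in\Gamma$.

Let $n=d+1$, and let $V$ be $V_\theta$ transferred from $[0,1]$ to $I_0$ by an affine change of variable. Choose $\theta\ne0$ with $\int V'(u/p)\,dg_j(u)=0$ for all $j$. Normalize it so that $\theta_i=\|\theta\|_\infty=\eta\varepsilon/n$ for some $i$. By (2) and $d\le1/\varepsilon$, we have $|V'|\le C\eta\varepsilon$ and $|V''|\le C\eta$.

Choose $\gamma$ for which $\sigma$ is the center of the $i$th bump. For $\eta$ small enough, $f_0+V'$ is decreasing and belongs to $\mathcal H(\gamma,\varepsilon)$. It shares all the terms and its mean with $f_0$. By Lemma 1, its expectile exceeds $\xi(f_0)=\sigma^{-\gamma}$ by at least $\theta_i/(1+\sigma)\ge c\varepsilon/d$.

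*Part 2.* For bounded $d$ the list of Part 1 suffices. Otherwise fix $n\ge1$ and put $a_k=e^{k/n}$. Use $m$, $L(s_\pm)$, $f(s_\pm)$ and

$$\int_Is^l\Big(\frac{s}{1+s}\Big)^{a_k}f(s)^{a_k}\,ds,\qquad 0\le l\le n,\quad|k|\le n^2 .$$

There are at most $Cn^3$ terms, and they have the stated form with $1-\beta=ps_+$. Below, $O(\cdot)$ may depend on $n$ and $\Gamma$.

Put $U(s)=\log[(1+s)s^{\gamma-1}]-\log[(1+s_\gamma)s_\gamma^{\gamma-1}]$. On $I$ we have $f_X^{a_k}-f_Y^{a_k}=a_kf_0^{a_k-1}v+O(\varepsilon^2)$. Equality of the terms therefore implies

$$\int_Iv=0,\qquad\int_Is^{l+\gamma}e^{-a_kU(s)}v(s)\,ds=O(\varepsilon^2).\tag{10}$$

We now approximate $\operatorname{sign}(s_\gamma-s)$ by the weights appearing in (10). Since $U'(s)=\gamma(s-s_\gamma)/(s(1+s))$, we can write

$$U(s)=(s-s_\gamma)^2A(s),\qquad A(s)=\gamma\int_0^1\frac{x\,dx}{r_x(1+r_x)},\quad r_x=s_\gamma+x(s-s_\gamma).$$

In a complex neighborhood of $I$ that does not depend on $\gamma\in\Gamma$, the function $A$ is holomorphic, uniformly bounded, and has real part at least $c$. By Bernstein's theorem on the geometric approximation of analytic functions (DeVore and Lorentz, 1993, Chapter 7), there is a polynomial $P$ of degree less than $n$ with

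$$\big|s^\gamma P(s)/\sqrt{A(s)}-1\big|\le Ce^{-cn}\quad\text{on }I .$$

Its coefficients are bounded in terms of $n$ and $\Gamma$.

Next put

$$S(x)=\frac1{n\sqrt\pi}\sum_{|k|\le n^2}\sqrt{a_kx}\,e^{-a_kx},\qquad x>0 .$$

The density $t\mapsto\pi^{-1/2}\exp(t/2-e^t)$ has a Fourier transform of modulus $(\cosh\pi\omega)^{-1/2}$. By Poisson summation, the same expression summed over all $k\in\mathbb Z$ is within $Ce^{-n}$ of $1$. In particular $0\le S\le C$.

For $e^{-n/2}\le x\le C$, the omitted terms total at most $Ce^{-n/2}$, because $\sqrt y\,e^{-y}\le\min(\sqrt y,1/y)$. Moreover, the set $\{s\in I:U(s)<e^{-n/2}\}$ has length at most $Ce^{-n/4}$. It follows that

$$w(s)=\frac{(s_\gamma-s)P(s)s^\gamma}{n\sqrt\pi}\sum_{|k|\le n^2}\sqrt{a_k}\,e^{-a_kU(s)}=\operatorname{sign}(s_\gamma-s)\,\frac{s^\gamma P(s)}{\sqrt{A(s)}}\,S(U(s))$$

is within $Ce^{-cn}$ of $\operatorname{sign}(s_\gamma-s)$ in $L^1(I)$. By (10), $\int_Iwv=O(\varepsilon^2)$, and so

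$$2\int_{s_-}^{s_\gamma}v=\int_I\operatorname{sign}(s_\gamma-s)\,v(s)\,ds\le C\varepsilon e^{-cn}+O(\varepsilon^2).$$

Finally, by (3) and Lemma 1(iii), $s^*-s_\gamma\to0$ uniformly as $\varepsilon,p\to0$. Thus (9) is at most $C\varepsilon e^{-cn}+o(\varepsilon)$. Take $n$ of order $d^{1/3}$. ∎

**Proof of Theorem 5.** Each $\phi(s)$ is a convex combination of the mean and a TVaR, hence a Wang DRM with concave distortion. Formula (6) with $n=d$ gives the upper bound.

For the lower bound, let $T$ be a coherent $d$-term formula of type II with error at most $\zeta\varepsilon^2/n$. We show that $n\le Cd$ if $\zeta=\zeta(\gamma)\le1$ is small enough. Choosing $n$ to be a larger multiple of $d$ then proves the claim.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For each $i$, let $y_i$ be the function $y_-$ of (8) for $\theta=e_i/(8\pi n)$. Let $\lambda_i$ be given by Lemma 4 for $y_i$ and $x=(i-1/2)/n$. On the convex set of those $\theta$ with $y_i+V'_\theta\in\mathcal D$, define

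$$G_i(\theta)=\frac{T(f_{y_i+V'_\theta,\lambda_i})}{\delta\Delta}.$$

By (8) and (2), both $0$ and $\theta^{(i)}=e_i/(4\pi n)$ are interior points of this set.

For concave $g$ we have $R_g=\int wf$, where $w(s)=pg'(ps)$ is a nonincreasing probability density. Thus $w(\sigma)\le1/\sigma$. After integration by parts, the coefficient of $\theta_l$ in $R_g/(\delta\Delta)$ is

$$\int_{(\sigma,\sigma+\delta)}b_l\Big(\frac{s-\sigma}\delta\Big)\,(-dw(s)).$$

These coefficients are nonnegative and their sum is at most $1/\sigma$. As a finite supremum of such affine functions, $G_i$ is convex and $(1/\sigma)$-Lipschitz for $\|\cdot\|_\infty$.

Let $M$ be the $n\times n$ matrix whose $i$th row is a subgradient of $G_i$ at $\theta^{(i)}$. Its rows have $\ell^1$ norm at most $1/\sigma$, so its eigenvalues have modulus at most $1/\sigma$. Every $G_i$ is constant along the common kernel $\mathcal K\subset\mathbb R^n$ of the $d$ linear forms arising from (7). The rows of $M$ are thus orthogonal to $\mathcal K$, and $\operatorname{rank}M\le d$. Consequently $\operatorname{tr}M\le d/\sigma$.

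On the other hand, the subgradient inequality, Lemma 4 and the assumed accuracy of $T$ give

$$M_{ii}\ge4\pi n\,\big[G_i(\theta^{(i)})-G_i(0)\big]\ge\frac1{1+2\sigma}-C\zeta .$$

For $\zeta$ small enough this yields $\operatorname{tr}M\ge cn$, and therefore $n\le Cd$. ∎

**Proof of Theorem 6.** *Upper bound.* For $d\le2$, use the single term $\phi(\sigma)$. Otherwise ask for $m$, and bisect the interval (3) according to the sign of $N$. Each step needs one VaR and one TVaR. After $k=\lfloor(d-1)/2\rfloor$ steps, the last midpoint is within $2^{-k}|I|$ of a zero of $N$. Report the value of $\phi$ there and apply (4) and (5).

*Lower bound.* Let $B=[\sigma-\delta,\sigma+\delta]$ with $\delta=\eta\varepsilon\le\sigma/2$, and let $\kappa$ be the minimum of $|f_0'|$ on $[\sigma/2,3\sigma/2]$. For a compact interval $J\subset B$, let $\mathcal V(J)$ be the set of $C^1$ functions $V$ on $\mathbb R$ that vanish outside $J$ and have a $(\kappa/2)$-Lipschitz derivative. This set is convex, symmetric and compact in $C^1$.

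For $\eta$ small, $f_0+V'\in\mathcal H(\gamma,\varepsilon)$ for all $V\in\mathcal V(B)$. A Wang DRM of $f_0+V'$ is a constant, possibly infinite, plus a $C^1$-continuous linear form in $V$. It is therefore enough to prove the following claim and apply it with $f=f_0$, $J=B$ and $k=d$.

*Claim.* There is $\alpha=\alpha(\gamma)\in(0,1/4)$ with the following property. Let $f$ be positive, integrable, continuous and strictly decreasing. Suppose that $f-f_0$ is constant on $J=[s-\ell,s+\ell]\subset B$ and that $N_f(s)=0$. For any strategy that sequentially evaluates $k$ continuous linear forms, there are $V_1,V_2\in\mathcal V(J)$ producing the same answers, with

$$\xi(f+V_1')-\xi(f+V_2')\ge\frac{\kappa\,\ell^2\alpha^{2k}}{\pi^2(1+2\sigma)}.$$

For $V\in\mathcal V(J)$, the function $f+V'$ is again positive and strictly decreasing. It has the same mean as $f$, and

$$N_{f+V'}(r)=N_f(r)+(1+r)V'(r)-V(r).\tag{11}$$

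For $k=0$, take $V_2=0$ and $V_1(r)=\kappa\ell^2\pi^{-2}\cos^2(\pi(r-s)/(2\ell))$ on $J$, and use Lemma 1.

For the induction step, let $\Lambda$ be the first form evaluated. Label the intervals $[s-2\alpha\ell,s]$ and $[s,s+2\alpha\ell]$ as $J_1$ and $J_2$ so that

$$\max_{\mathcal V(J_1)}\Lambda\ge\max_{\mathcal V(J_2)}\Lambda .$$

Let $U$ attain the first maximum, and let $s_2$ be the center of $J_2$.

Fix a $C^2$ function $\chi$ supported in $[-1,1]$ with $\chi(x)=x$ for $|x|\le1/2$. Put

$$W(r)=\mu\ell\,\chi\Big(\frac{r-s}\ell\Big),\qquad\mu=-\frac{N_f(s_2)}{1+s}.$$

Then $W'=\mu$ on $J_1\cup J_2$, and (11) gives $N_{f+W'}(s_2)=0$. Since $N_f'(r)=(1+r)f_0'(r)$ on $J$, we have $|\mu|\le C\alpha\ell$. Hence $W\in\mathcal V(J)$ if $\alpha$ is small enough.

For $V\in\mathcal V(J_2)$, define

$$\widetilde V=W+V-\frac{\Lambda(V)}{\Lambda(U)}\,U,$$

omitting the last term if $\Lambda(U)=0$. The coefficient of $U$ has modulus at most one. As $W'$ is constant on $J_1\cup J_2$ and these intervals have disjoint interiors, $\widetilde V\in\mathcal V(J)$.

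The first answer $\Lambda(\widetilde V)=\Lambda(W)$ does not depend on $V$. The later answers are continuous affine functions of $V$, so they amount to a strategy with $k-1$ steps on $\mathcal V(J_2)$.

By (11), $N_{f+W'+V'}$ agrees with $N_{f+W'}$ at the endpoints of $J_2$, so it has a zero in $J_2$. Adding a multiple of $U'$ changes neither $N$ nor the function itself at that point. Lemma 1(ii) thus gives $\xi(f+\widetilde V')=\xi(f+W'+V')$. The induction hypothesis, applied to $f+W'$ and the interval $J_2$ of half-length $\alpha\ell$, proves the claim. ∎

### Preliminary results and their proofs

The first lemma collects facts about expectiles. Part (i) is the known representation recalled in the Introduction.

**Lemma 1.** *Let $X$ and $Y$ be nonnegative with finite positive means.*

*(i) We have $\xi=\max_{0\le s\le1/p}\phi(s)$.*

*(ii) If $f$ is continuous and nonconstant, then $N$ is continuous and nonincreasing and has a zero. Any zero $s^*$ satisfies $\xi=\phi(s^*)=f(s^*)$, and $(1+s)(\xi-\phi(s))=\int_s^{s^*}(f-\xi)$ for all $s$.*

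*(iii) The zero $\sigma$ of $N_{f_0}$ solves $1-\gamma-\gamma\sigma=(p\sigma)^\gamma$. It satisfies $c\le\sigma\le1/\gamma$ and $2\sigma<1/p$. The constant $c$ is uniform over compact sets of $\gamma\in(0,1)$.*

*(iv) Suppose that $X$ and $Y$ share $m$ and $L(s_-)$, that $\xi_X\ge\xi_Y$, and that $\phi_X$ is maximal at $s^*\in I=[s_-,s_+]$. Then $(1+s_-)(\xi_X-\xi_Y)$ is at most each of*

$$\int_{s_-}^{s^*}(f_X-f_Y)\qquad\text{and}\qquad\int_I(f_X-\xi_Y)_+-\int_I(f_Y-\xi_Y)_+ .$$

**Proof of Lemma 1.** (i) The expectile equation is equivalent to $m-\xi+\int_0^{1/p}(f-\xi)_+=0$. Since $f$ is nonincreasing, the integral equals $\max_s[L(s)-\xi s]$. Thus $\max_s(1+s)(\phi(s)-\xi)=0$.

(ii) The expression $N(s)=f(s)-m-\int_0^s(f(r)-f(s))\,dr$ shows that $N$ is nonincreasing. It is positive near $0$, because $N\ge f-L-m$ and $f(0+)>m$. Also $N(1/p)=(1+1/p)(f(1/p)-m)<0$. As $\phi'=N/(1+s)^2$, any zero $s^*$ maximizes $\phi$, and $N(s^*)=0$ means $\phi(s^*)=f(s^*)$. The identity follows from $m+L(s^*)=(1+s^*)\xi$.

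(iii) Direct calculation gives $N_{f_0}(s)=s^{-\gamma}[1-\gamma-\gamma s-(ps)^\gamma]/(1-\gamma)$. The root is at least its value for $p=1$, which is positive and continuous in $\gamma$. It is at most $1/\gamma-1$, and $p\sigma\le(1-\gamma)^{1/\gamma}<1/2$.

(iv) Put $K=m+L(s_-)-\xi_Y(1+s_-)$. Then

$$(1+s^*)(\xi_X-\xi_Y)=K+\int_{s_-}^{s^*}(f_X-\xi_Y),$$

while (i) gives $K+\int_{s_-}^s(f_Y-\xi_Y)\le0$ for all $s\in I$. Taking $s=s^*$ gives the first bound. Maximizing over $s$ gives $K\le-\int_I(f_Y-\xi_Y)_+$, and hence the second. ∎

The second lemma is a version of the upper bound of Gluskin (1974). We include a proof, based on the polynomial construction of nearly orthogonal vectors described in DeVore (2007).

**Lemma 2.** *Let $n=2^K$ with $K\ge1$ an integer. There is a space $E$ of continuous piecewise affine functions on $[0,1]$, of dimension at most $10n$, such that for every $t\in[0,1]$ some $w\in E$ satisfies $\sup_x|(t-x)_+-w(x)|\le5n^{-3/2}$.*

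**Proof of Lemma 2.** Let $H_{k,i}$ be the hat function of height one on the $i$th dyadic interval of length $2^{-k}$. Successive dyadic interpolation gives

$$(t-x)_+=t(1-x)+\sum_{k\ge0}c_kH_{k,i_k}(x),\qquad|c_k|\le2^{-k-2},$$

since at each level only an interval containing $t$ contributes. Put in $E$ the affine functions and all hats with $k<K$. This accounts for dimension $n+1$. Discard the levels $k\ge3K/2$, at a cost of at most $n^{-3/2}/2$.

For $K\le k<3K/2$, let $r_k=2^{\lceil K-k/2\rceil}$, so that $r_k^6\ge2^k$. Choose $2^k$ distinct polynomials $P_i$ of degree at most $5$ over the field with $r_k$ elements, and set

$$A_{il}=r_k^{-1}\,\#\{x:P_i(x)=P_l(x)\}.$$

This is the Gram matrix of the normalized indicators of their graphs, so its rank is at most $r_k^2$. Its diagonal entries equal $1$ and its other entries lie in $[0,5/r_k]$.

Add to $E$ the functions $\sum_lA_{il}H_{k,l}$. The $i$th one is uniformly within $5/r_k$ of $H_{k,i}$, because hats of the same level do not overlap. The added dimension is at most $\sum_{k\ge K}4\cdot2^{2K-k}=8n$. The added error is at most

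$$\frac54\sum_{k\ge K}2^{-K-k/2}<4.3\,n^{-3/2}.\qquad∎$$

The third lemma shows that the accuracies given by quantiles and by moments multiply. The duality step is the classical one behind inequalities of Bohr–Favard type.

**Lemma 3.** *Let $f_1,f_2$ be nonnegative and nonincreasing on $I=[s_-,s_+]$. Suppose that they agree at $n+1$ equally spaced points including the endpoints, and that $\int_If_1^a=\int_If_2^a$ for $a=1,\dots,n$. Then for every $t$,*

$$\Big|\int_I(f_1-t)_+-\int_I(f_2-t)_+\Big|\le\frac{C|I|}{n^2}\sqrt{(f_1(s_-)-t)_+\,(t-f_1(s_+))_+}.$$

**Proof of Lemma 3.** Put $x_0=f_1(s_+)$ and $x_1=f_1(s_-)$. The left side vanishes unless $x_0<t<x_1$, which we assume. Let $D(x)$ be the difference between the Lebesgue measures of $\{f_1>x\}$ and $\{f_2>x\}$.

For $x_0\le x<x_1$, both sets are intervals that start at $s_-$ and end between the same two consecutive grid points. Hence $|D|\le|I|/n$. By Fubini's theorem, $D$ is orthogonal on $[x_0,x_1]$ to all polynomials of degree less than $n$, and the quantity to be bounded is $|\int_t^{x_1}D|$.

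After an affine change of variable, it thus suffices to find, for each $\omega_0\in(0,\pi)$, a polynomial $P$ of degree less than $n$ such that

$$\int_{-1}^1\big|\mathbb I\{x\ge\cos\omega_0\}-P(x)\big|\,dx\le\frac{C\sin\omega_0}{n}.\tag{12}$$

If $\sin\omega_0\le1/n$, one of the constants $0$ and $1$ has error $1-|\cos\omega_0|\le\sin^2\omega_0$, which is enough.

Otherwise, let $J$ be the Jackson probability density on $[-\pi,\pi]$, proportional to $[\sin(ry/2)/\sin(y/2)]^4$ with $r=\lceil n/2\rceil$. It is an even trigonometric polynomial of degree less than $n$, and $\int|y|^lJ(y)\,dy\le Cn^{-l}$ for $l=1,2$ (DeVore and Lorentz, 1993, Chapter 7).

Let $\chi$ be the $2\pi$-periodic indicator of $[-\omega_0,\omega_0]$, and define $P$ by $P(\cos\omega)=(\chi*J)(\omega)$. The functions $\chi$ and $\chi(\cdot-y)$ differ only within two arcs of length $|y|$, on which $|\sin\omega|\le\sin\omega_0+|y|$. Substituting $x=\cos\omega$, we see that the left side of (12) is at most

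$$\int|y|\,(\sin\omega_0+|y|)\,J(y)\,dy\le C\Big(\frac{\sin\omega_0}n+\frac1{n^2}\Big).$$

This proves (12). ∎

The last lemma inserts an arbitrary decreasing profile into a Pareto quantile function and moves the maximizer of $\phi$ to a prescribed point of that profile. Let $\mathcal D$ be the set of continuous strictly decreasing maps of $[0,1]$ onto itself. Fix a $C^1$ probability density $z$ supported in $[\sigma/4,\sigma/2]$, with $|z|,|z'|\le C$.

For $\delta=\eta\varepsilon\le\sigma$, put $\Delta=f_0(\sigma)-f_0(\sigma+\delta)$. For $y\in\mathcal D$ and $\lambda\in\mathbb R$, define

$$f_{y,\lambda}(s)=\begin{cases}f_0(\sigma+\delta)+\Delta\,y\big((s-\sigma)/\delta\big)&\text{if }\sigma\le s\le\sigma+\delta,\\ f_0(s)+\lambda z(s)&\text{otherwise.}\end{cases}$$

**Lemma 4.** *One can choose $\eta=\eta(\gamma)>0$ so that $\delta\Delta\ge c\varepsilon^2$ and the following holds. For every $y\in\mathcal D$ and $x\in[0,1]$ there is $\lambda$ such that, for all $\tilde y\in\mathcal D$, the function $f_{\tilde y,\lambda}$ belongs to $\mathcal H(\gamma,\varepsilon)$ and has its expectile in $[c,C]$. If moreover $\int_0^1\tilde y=\int_0^1y$, then*

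$$\xi(f_{\tilde y,\lambda})-\xi(f_{y,\lambda})\ge\frac{\delta\Delta}{1+\sigma+\delta x}\int_0^x(\tilde y-y).$$

**Proof of Lemma 4.** Until $\eta$ is chosen, the constants do not depend on it. We have $c\delta\le\Delta\le C\delta$. Put $s=\sigma+\delta x$.

Since $N_{f_0}(\sigma)=0$ and $N'_{f_0}(r)=(1+r)f_0'(r)$, we have $|N_{f_0}(s)|\le C\delta$. The function $f_{y,0}-f_0$ is supported in $[\sigma,\sigma+\delta]$ and bounded by $\Delta$. Hence $|N_{f_{y,0}}(s)|\le C\delta$ as well.

Adding $\lambda z$ changes $N(s)$ by $-(1+p)\lambda$. There is therefore a $\lambda$ with $|\lambda|\le C\delta$ and $N_{f_{y,\lambda}}(s)=0$. Choose $\eta$ so small that $|\lambda z'|<|f_0'|$ and $\Delta+|\lambda z|\le\varepsilon f_0$ on $[\sigma/4,2\sigma]$, for every such $\lambda$.

Every $f_{\tilde y,\lambda}$ is then continuous, strictly decreasing, equal to $f_0$ near $0$, and between $(1-\varepsilon)f_0$ and $(1+\varepsilon)f_0$. It thus belongs to $\mathcal H(\gamma,\varepsilon)$, and its expectile lies between $\sigma^{-\gamma}/2$ and $3\sigma^{-\gamma}/2$.

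By Lemma 1, $\xi(f_{y,\lambda})=\phi_{f_{y,\lambda}}(s)$ and $\xi(f_{\tilde y,\lambda})\ge\phi_{f_{\tilde y,\lambda}}(s)$. When $y$ and $\tilde y$ have equal integrals, the two means are equal, and the two values of $L(s)$ differ by $\delta\Delta\int_0^x(\tilde y-y)$. This gives the stated inequality. ∎
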